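\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\def\opt{{\rm OPT}}
\def\eop{\hfill\fbox{}\medskip}
\newtheorem{Theorem}{Theorem}
\newtheorem{Property}{Property}
\date{}

\begin{document}
\begin{center}
\LARGE
Scheduling identical machines with compressible jobs: constant compression
reaches the uncompressed optimal lateness in polynomial time
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the non-preemptive scheduling of jobs with release times and due
dates on $m$ identical machines. Minimizing the maximum lateness is strongly
NP-hard, and we ask how much the jobs must be compressed before a
polynomial-time algorithm can reach the optimum of the uncompressed instance.
We prove that dividing the processing times by $84$ is enough, even if $m$ is
part of the input. Equivalently, deadlines that can be met at unit speed can
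be met in polynomial time at speed $84$, with no additional machine. For more
than one machine, a constant speed was, to our knowledge, previously known to
suffice only in quasi-polynomial time.

For every fixed $m$, we also treat costs. At speed $320m^2$, a polynomial-time
algorithm matches the unit-speed optimum of any sum of explicitly given
non-decreasing step functions of the completion times. At speed $1280m^2$, it
respects a given budget for integer compressions and reaches the best
unit-speed lateness attainable with that budget.
\end{abstract}

\section{Introduction}

In many production systems, a job can be shortened by giving it additional
resources. This helps to meet due dates, and it may also make a good schedule
easier to find. We measure the second effect in the following setting.

A set $J$ of $n$ jobs has to be processed without preemption on $m\le n$
identical machines. Job $j$ has a {\em release time} $r_j\ge0$, a {\em due
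date} $d_j$ and a {\em processing time} $a_j\ge1$, all of them integers. If it
completes at time $C_j(S)$ in a schedule $S$, then the {\em lateness} of $S$ is
$$L(S)=\max_j\,(C_j(S)-d_j).$$
We write $L^{\opt}$ for the smallest lateness without compression. Job $j$ can
be compressed by $x_j$ time units, to the length $p_j=a_j-x_j$, at the cost
$c_jx_j$, where $c_j\ge0$. In the problem $P|r_j,compressible(U)|L_{\max}$,
the compressions must satisfy
\begin{equation}\label{budget}
\sum_j c_jx_j\le U
\end{equation}
for a given $U\ge0$. In this budgeted problem we take
$x_j\in\{0,1,\dots,a_j-1\}$, and we denote its optimum by $L^{\opt}(U)$. A
schedule {\em at speed $\gamma$} is one in which all job lengths are divided
by $\gamma$. Speed is thus a uniform compression.

Vakhania, Werner and Reynoso \cite{VWR} considered one machine. They proposed
to get around the strong NP-hardness of $1|r_j|L_{\max}$ \cite{GJ} by finding
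an amount of compression that suffices for a polynomial-time solution, and
they asked how this could be done on parallel machines. We make the question
precise as follows. {\em Does compression by a constant factor allow a
polynomial-time algorithm to reach $L^{\opt}$ on any number of machines?}

We answer it affirmatively, and we extend the answer to costs when $m$ is
fixed. All algorithms are deterministic, and all numbers are encoded in binary.

\begin{itemize}
\item {\em Any number of machines} (Theorem \ref{main}). A schedule at speed
$84$ with lateness at most $L^{\opt}$ can be found in polynomial time.
Likewise, given deadlines can be met at speed $84$ on at most as many machines
as they require at unit speed.

\item {\em Completion costs, fixed $m$} (Theorem \ref{costs}). Let the $f_j$
be explicitly given non-decreasing step functions. A schedule at speed
$320m^2$ whose cost $\sum_j f_j(C_j)$ is at most the unit-speed optimum can be
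found in polynomial time. At the same speed, total weighted flow time and
total weighted tardiness are approximated within $1+\varepsilon$.

\item {\em Compression budget, fixed $m$} (Theorem \ref{budgeted}).
Compressions satisfying (\ref{budget}), and a schedule of the compressed jobs
at speed $1280m^2$ with lateness at most $L^{\opt}(U)$, can be found in
polynomial time.
\end{itemize}

Our schedules are always compared with the unit-speed optimum. We do not claim
that they are optimal at the higher speed.

The main difficulty is that speed cannot replace machines. A long job without
slack, together with sufficiently dense short jobs without slack, needs two
machines at any prescribed speed. On one machine this obstacle is easy to
describe: no job may run through the entire time window of another job. On $m$
machines, the number of jobs that may run through an interval depends on how
many machines the jobs inside it need. This is again an NP-hard question, and
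such questions are nested to a depth of up to $m$. Our first algorithm loses
one constant factor in total, regardless of this depth.

Section 2 discusses earlier work. Section 3 divides the time of each machine
into cells and proves their properties. Section 4 contains the algorithms for
lateness, for completion costs and for a budget, in this order. Section 5
states what remains open.

\section{Literature Review and Applications}

Shabtay and Steiner \cite{SS} survey scheduling with controllable processing
times and its uses in manufacturing. Without compression, meeting deadlines on
one machine is NP-complete for any two fixed distinct job lengths larger than
one \cite{EW}. The earliest due date rule has an additive error below
$2\max_ja_j$ on identical machines \cite{Gus}. Approximation schemes are known
for the delivery time version, in which all due dates are non-positive; see
\cite{HS}, and \cite{SW} for compressible jobs on one machine. These
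guarantees allow a short urgent job to be late by many times its length, so
they do not apply to hard deadlines.

Giving an algorithm faster machines than the optimum is known as resource
augmentation \cite{KP}. Two papers of this kind are closest to ours. Bansal et
al.\ \cite{BCK} gave polynomial-time constant-speed algorithms for {\em one}
machine. They obtained constant approximation ratios for weighted flow time
and total tardiness, and the optimal number of on-time jobs. Im, Li, Moseley
and Torng \cite{ILMT} treated {\em several} machines by dynamic programming in
{\em quasi-polynomial} time. They obtained the optimal number of machines at
speed $2+\varepsilon$, and the first constant-speed constant-ratio algorithms
for min-sum objectives on several machines. Their speeds are much smaller than
ours. Our contribution is the polynomial running time, for which we know of no
earlier constant-speed result even on two machines.

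A related line of work keeps the speed and adds machines. Chuzhoy, Guha,
Khanna and Naor \cite{CGKN} approximate the number of machines needed to meet
all deadlines within $O(\sqrt{\log n})$, and a cube-root bound has recently
been announced \cite{cube}. Since speed cannot replace machines, such results
do not yield ours. They suit a plant that can buy machines, whereas ours
concern a plant that can only accelerate the machines it has.

We borrow several ideas. Recursive lower bounds on the number of machines
needed inside an interval come from \cite{CGKN} and are also used in
\cite{cube}. Aligning jobs to a hierarchy of intervals appears in
\cite{BCK,ILMT}. Our cells are a version of the Whitney decomposition from
analysis. The linear program of Section 4.2 has conditional variables in the
manner of Sherali and Adams \cite{SA}, and it is rounded from the root of a
tree downwards, as in \cite{GKR}. The new ingredients are the combination of
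local flows in Property \ref{hall} and the rounding rule of Section 4.2.

\section{Preliminaries and basic properties}

For an integer trial value $L$, the {\em window} of job $j$ is
$W_j=[r_j,d_j+L]$. A {\em test} at speed $\gamma$ either schedules all jobs in
their windows at that speed, or correctly reports that this is impossible at
unit speed.

A test suffices to reach $L^{\opt}$. Indeed, $L^{\opt}$ is an integer between
$L_0=\max_j(r_j+a_j-d_j)$ and $L_0+\sum_ja_j$. In a binary search, we keep one
value known to be impossible and one larger value for which the test returned
a schedule. When they differ by one, the larger is at most $L^{\opt}$. The
answers of the test need not be monotone in $L$.

We use the following known rounding theorem.

\begin{Property}[\cite{LST,ST}]\label{round}
Suppose that jobs of sizes $a_j$ are assigned fractionally to containers. In
polynomial time, every job can be assigned entirely to one container that held
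a positive fraction of it, so that the load of each container grows by at most
the largest size of a job fractionally assigned to it.
\end{Property}

An arbitrarily small speed-up is not enough. This follows directly from a
theorem of Maack and Jansen.

\begin{Property}\label{lower}
Unless $P=NP$, there is a constant $\gamma>1$ for which no polynomial-time test
at speed $\gamma$ exists, even for $m=1$.
\end{Property}
Proof. Consider makespan minimization on machines $1,\dots,M$, where each job
has an integer size and may use an interval of machines. This problem has no
polynomial-time approximation scheme unless $P=NP$ \cite{MJ}.

Given an integer target $C$, multiply all sizes by a large integer $K$ and put
$Z=KC+1$. Create unit jobs with windows $[iZ,iZ+1]$ for $0\le i\le M$. A job
that may use machines $i,\dots,i'$ gets the window $[(i-1)Z+1,i'Z]$. If
makespan $C$ is possible, these windows can be met on one machine. Conversely,
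a schedule at speed $\gamma$ puts every job into a permitted gap between two
consecutive unit jobs. This gives makespan at most $\gamma(C+2/K)$. Tests for
all $\gamma>1$ would therefore give an approximation scheme.\eop

\subsection{Light segments and cells}

Fix the windows, and write $|I|$ for the length of an interval $I$. We may
assume $|W_j|\ge a_j$ for all $j$. Let $H=[0,T]$ contain all windows, where
$T\ge2$ is a power of two. A {\em segment} is an interval obtained from $H$ by
halving zero or more times. Two intervals {\em overlap} if their intersection
has positive length.

For a segment $u$, let $u^+$ be the {\em open} interval of length $5|u|$ with
the same center, and let
$$J(u)=\{j\in J: W_j\subseteq u^+\}.$$
Thus $J(H)=J$. For each job $j$, let $s_j$ be the power of two, possibly with
a negative exponent, such that
$$11s_j\le a_j<22s_j.$$

We define {\em $i$-light} segments and the {\em cells} of each machine by a
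joint induction on $i=0,1,\dots$ Each cell is a segment on a particular
machine, and cells on different machines count as different. Job $j$
{\em sees} a cell $u$ if $u$ overlaps $W_j$ and $|u|\ge s_j$.

\begin{itemize}
\item A segment $v$ is $i$-light if each job $j\in J(v)$ can distribute an
amount $a_j/2$ among the cells that it sees on machines $1,\dots,i$, so that
no cell $u$ receives more than $|u|$ in total. Such a distribution is a
{\em witness} for $v$. In particular, $v$ is $0$-light exactly when
$J(v)=\emptyset$.
\item The cells of machine $i+1$ are the maximal $i$-light segments.
\end{itemize}

One maximum flow computation decides whether $v$ is $i$-light. If it is, then
it is also $(i+1)$-light, and every segment $u$ with $u^+\subseteq v^+$ is
$i$-light. This includes all segments inside $v$.

\begin{Property}\label{cells}
The following hold for every machine $i$.
\begin{enumerate}
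\item[(a)] Its cells partition $H$, there are $O(n\log T)$ of them, and each
lies in a cell of machine $i+1$.
\item[(b)] The lengths of neighboring cells differ by a factor of at most two.
A cell $u$ and its neighbors have total length at most $4|u|$.
\item[(c)] If $W_j$ contains no cell of machine $i$, then it overlaps at most
two of them, and $j\in J(u)$ for each such cell $u$.
\end{enumerate}
\end{Property}
Proof. (a) If $u$ is not $0$-light, then $|u|>1/5$ and $u^+$ contains a release
time. There are at most $5n$ such segments of each length. The parent of a
cell is one of them, which bounds the number of cells. The other claims hold
because all short segments are $0$-light and lightness is preserved as $i$
grows.

(b) Suppose that $u'$ is a neighbor of $u$ with $|u'|\le|u|/4$. The parent $w$
of $u'$ touches $u$ and has length at most $|u|/2$. Hence $w^+\subseteq u^+$,
so $w$ is $(i-1)$-light. This contradicts the maximality of $u'$. Moreover,
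the two neighbors of $u$ cannot both have length $2|u|$, since both endpoints
of $u$ would then be multiples of $2|u|$.

(c) An interval that overlaps three consecutive cells contains the middle one.
If $W_j$ overlaps $u$ and a neighbor of $u$, it does not reach the far end of
that neighbor. By (b), it lies in $u^+$.\eop

Lightness is necessary for feasibility at unit speed.

\begin{Property}\label{valid}
If the jobs of $J(v)$ can be scheduled in their windows on $i$ machines at
unit speed, then $v$ is $i$-light.
\end{Property}
Proof. We use induction on $i$. The case $i=0$ is clear. For $i\ge1$, fix such
a schedule. The {\em core} of job $j$ is the union of the segments $u$ of
length $s_j$ for which $u^+$ lies in the execution interval of $j$.

Put $h=\lfloor a_j/s_j\rfloor\ge11$. The execution interval contains at least
$h-1$ consecutive segments of length $s_j$. All of them, except two at each
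end, belong to the core. Hence the core has length at least
$$(h-5)s_j\ge(h+1)s_j/2>a_j/2.$$

Consider a time $\tau$ that is not an endpoint of a segment. List the jobs
whose cores contain $\tau$ as $j_1,j_2,\dots$, in non-increasing order of
$s_j$. They run on different machines, so there are at most $i$ of them. Let
$u_k$ be the segment of length $s_{j_k}$ containing $\tau$.

Each of $j_1,\dots,j_k$ runs throughout $u_k^+$. Since this interval is open,
none of them belongs to $J(u_k)$. Also $J(u_k)\subseteq J(v)$, because
$u_k^+\subseteq W_{j_k}\subseteq v^+$. The jobs of $J(u_k)$ therefore run on
the other $i-k$ machines. By induction, $u_k$ is $(i-k)$-light. It thus lies in
a cell of machine $i-k+1$, and $j_k$ sees that cell.

At time $\tau$, let $j_k$ send flow at unit rate to this cell. Every job sends
the length of its core. A cell receives flow only at times that it contains,
and then from at most one job. Discarding the surplus gives a witness for
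$v$.\eop

A witness for $H$ does not directly give a schedule. It may send a job with a
tiny window to a huge cell, most of which the job cannot use. We say that job
$j$ {\em fits} a cell $u$ if
$$u\subseteq W_j\quad\mbox{and}\quad |u|\ge s_j/2.$$
The next property is the central step. It combines the witnesses of many
segments, while each cell is used by at most five of them.

\begin{Property}\label{hall}
Suppose that $H$ is $m$-light. For $Q\subseteq J$, let $F(Q)$ be the set of
cells on machines $1,\dots,m$ that some job of $Q$ fits. Then
$$\sum_{j\in Q}a_j\le40\sum_{u\in F(Q)}|u|.$$
\end{Property}
Proof. Call machine $i\le m$ {\em available} to job $j$ if $W_j$ contains a
cell of that machine. Let $N$ be the set of cells that some job of $Q$ sees on
a machine available to it.

If $j$ sees $u$ on an available machine, then $W_j$ contains $u$ or a neighbor
of $u$. By Property \ref{cells}(b), job $j$ fits that cell, and
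\begin{equation}\label{four}
\sum_{u\in N}|u|\le4\sum_{u\in F(Q)}|u|.
\end{equation}

Add an auxiliary machine $m+1$. Its only cell is $H$, which every job sees and
which is not in $N$. For $j\in Q$, let $k(j)$ be the first machine on which
$j$ sees a cell outside $N$. Choose one such cell $v$ as the {\em anchor} of
$j$. Either $k(j)=m+1$, or machine $k(j)$ is not available to $j$. In both
cases, by Property \ref{cells}(c), $j\in J(v)$ and $W_j$ overlaps at most two
cells of machine $k(j)$.

An anchor on machine $k$ is $(k-1)$-light. Fix one witness for each anchor,
and let every $j\in Q$ distribute $a_j/2$ as in the witness for its anchor.
Job $j$ then uses only cells that it sees on machines before $k(j)$. All these
cells belong to $N$. The jobs with a common anchor put at most $|u|$ into any
cell $u$.

We claim that at most five anchors contribute to a given cell $u$. For each
machine $k$ after that of $u$, let $u_k$ be its cell containing $u$. A job that
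sees $u$ also sees $u_k$. Hence a contributing anchor on machine $k$ is either
$u_k$, or its left neighbor, or its right neighbor.

There is at most one anchor of the first kind. Suppose that $u_k$ and $u_{k'}$
were two of them, with $k<k'$. A contributing job with anchor $u_{k'}$ sees
$u_k$ on an earlier machine. This forces $u_k\in N$, a contradiction.

Now let $v$ and $v'$ be contributing right neighbors on machines $k<k'$. Let
$j'$ be a contributing job with anchor $v'$. Its window overlaps $u$ and
extends beyond the right end of $u_{k'}$, so it overlaps $v$. But $v\notin N$
and $k<k(j')$, so $j'$ does not see $v$. It follows that
$$|v|<s_{j'}\le\min\{|u|,|v'|\}.$$
Also $|v|\ge|u_k|/2\ge|u|/2$. A third contributing right neighbor, on a machine
after $k'$, would give $|v'|<|u|$ by the same argument. Then
$$|u|/2\le|v|<|v'|<|u|,$$
which is impossible for powers of two. Thus there are at most two right
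neighbors and, by symmetry, at most two left neighbors. This proves the claim.

We obtain $\sum_{j\in Q}a_j/2\le5\sum_{u\in N}|u|$, and (\ref{four}) completes
the proof.\eop

\section{The algorithms}

\subsection{The first polynomial-time algorithm}

The following is a test at speed $84$.

\medskip\noindent{\bf Algorithm 1.}

\smallskip\noindent{\bf Step 0.} If $|W_j|<a_j$ for some job, report
infeasibility.

\smallskip\noindent{\bf Step 1.} For $i=1,\dots,m$, form the cells of machine
$i$, and determine the $i$-light segments by maximum flows. If $H$ is not
$m$-light, report infeasibility.

\smallskip\noindent{\bf Step 2.} Assign the jobs, with sizes $a_j$,
fractionally to cells that they fit, with load at most $40|u|$ in each cell
$u$. Round this assignment by Property \ref{round}.

\smallskip\noindent{\bf Step 3.} Run the jobs of each cell consecutively at
speed $84$, on the machine of that cell and from its left end.

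\begin{Theorem}\label{main}
Let the number $m$ of identical machines be part of the input. In polynomial
time, one can construct a non-preemptive $m$-machine schedule $S$ with
processing times $a_j/84$ such that
$$L(S)\le L^{\opt}.$$
Moreover, given windows that can be met at unit speed on $m^*$ machines and no
fewer, one can meet them in polynomial time at speed $84$ on at most $m^*$
machines, without knowing $m^*$.
\end{Theorem}
Proof. A report of infeasibility in Step 1 is correct by Property \ref{valid}.
Otherwise, Property \ref{hall} is Hall's condition for the fractional
assignment of Step 2. This assignment therefore exists, and a maximum flow
finds it.

A job that fits $u$ has $a_j<22s_j\le44|u|$. After rounding, the load of $u$ is
thus at most $40|u|+44|u|$. At speed $84$, its jobs run inside $u$, and hence
inside their windows. Cells of one machine do not overlap, so the schedule is
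feasible.

Only the $O(n\log T)$ segments that are not $0$-light need to be examined.
Step 1 therefore takes $O(mn\log T)$ maximum flow computations, in networks
with $O(mn\log T)$ vertices. Binary search on $L$ gives the first claim. For
the second, use the smallest $m$ for which $H$ is $m$-light. By Property
\ref{valid}, it is at most $m^*$.\eop

\subsection{The second polynomial-time algorithm}

Algorithm 1 needs to know the windows and the job lengths. When costs are
present, these have to be chosen. From now on, $m$ is fixed.

We first consider completion costs. Job $j$ has a non-negative, non-decreasing
step function $f_j$, given by a list of breakpoints and values. It is constant
on $(b,b']$ for consecutive breakpoints $b<b'$. The data may be rational in
this subsection, with $a_j>0$. Let $\opt$ be the minimum of $\sum_jf_j(C_j)$ at
unit speed. Stage 1 solves a linear relaxation, and Stage 2 turns its solution
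into a schedule.

\subsubsection{Stage 1}

Put $B=8m$, and let $T$ now be the smallest power of $B$ with
$T\ge\max_jr_j+\sum_ja_j$. A {\em node} is a half-open interval
$v=[b(v),e(v))$ obtained from the root $[0,T)$ by repeated division into $B$
equal children. The parent of $v$ is denoted by $\bar v$. Let $\sigma_j$ be the
power of $B$ with
$$2\sigma_j\le a_j<2B\sigma_j,$$
and put $\sigma_{\min}=\min_j\sigma_j$.

A node is {\em marked} if it contains a release time or a breakpoint. The tree
$\mathcal T$ consists of the following nodes of length at least
$\sigma_{\min}$:
\begin{itemize}
\item all marked nodes;
\item for each unmarked child $g$ of a marked node, the $n$ leftmost nodes of
each length inside $g$, or all of them if there are fewer.
\end{itemize}
This set has polynomial size and is closed under taking parents.

A {\em position} of job $j$ is a node $v\in\mathcal T$ with $|v|=\sigma_j$ and
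$b(v)\ge r_j$. The {\em path} $P_j$ consists of the nodes that contain $r_j$
and are longer than $\sigma_j$. For a position $v$, let $t(j,v)$ be the
smallest node of $P_j$ containing $v$.

A {\em history} $\eta$ of $v\in\mathcal T$ assigns a non-negative integer to
each node from the root down to $v$, with sum at most $m$. It records how many
jobs are placed on these nodes. Its last entry is $k(\eta)$, and its
restriction to an ancestor $t$ is $\eta|t$. If $\mathcal T$ has $D$ levels, a
node has at most $(D+1)^m$ histories.

Our program has a variable $\pi(v,\eta)\ge0$ for every node of $\mathcal T$
and each of its histories. It also has a variable $y_j(v,\eta)\ge0$ whenever
$v$ is a position of $j$. It minimizes
$$\sum_{j,v,\eta}f_j(e(v))\,y_j(v,\eta)$$
subject to $\sum_\eta\pi(\mathrm{root},\eta)=1$ and
\begin{align}
\sum_{\eta:\ \eta|\bar v=\zeta}\pi(v,\eta)&=\pi(\bar v,\zeta)
&&\mbox{for all non-root }v\mbox{ and all }\zeta,\label{cons}\\
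\sum_jy_j(v,\eta)&\le k(\eta)\,\pi(v,\eta)
&&\mbox{for all }v\mbox{ and }\eta,\label{cap}\\
\sum_{v\subseteq t}\ \sum_{\eta:\ \eta|t=\zeta}y_j(v,\eta)&\le\pi(t,\zeta)
&&\mbox{for all }j,\ t\in P_j\mbox{ and }\zeta.\label{job}
\end{align}
In (\ref{job}), we require equality when $t$ is the root.

\begin{Property}\label{lp}
The program is feasible, and its value is at most $\opt$.
\end{Property}
Proof. Some optimal schedule ends by time $T$. Replace the execution interval
of each job $j$ by a node of length $\sigma_j$ inside it. This does not
increase the cost.

Each chosen node that is not marked lies in an unmarked child $g$ of a marked
node. Consider the chosen nodes of one machine inside one such $g$. Arrange
them without gaps in non-decreasing order of length, ending at $e(g)$. Since
the lengths divide one another, they are again nodes. Then move each in turn to
the leftmost node of its length in $g$ that follows its predecessor. By
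induction, the $i$-th one ends within $i$ times its own length from $b(g)$.
Hence it belongs to $\mathcal T$. As $g$ is unmarked, these moves respect the
release times and preserve the cost.

Now all jobs are at positions, and no time is covered by more than $m$ of
them. The indicator variables of this placement and of its histories satisfy
the program.\eop

Stage 1 computes an optimal solution $(\pi,y)$.

\subsubsection{Stage 2}

Stage 2 has one iteration for each length $\sigma=T,T/B,\dots,\sigma_{\min}$.
This iteration {\em decides} the jobs with $\sigma_j=\sigma$, and it declares
some nodes of length $\sigma/B$ to be {\em slots}. A slot will be a reserved
interval on one machine. Its parent belongs to $\mathcal T$, but the slot
itself need not.

Inside a slot, one machine fewer remains, so the fractional solution must be
reweighted there. For this purpose, each node $t$ has a non-negative
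{\em multiplier} $\lambda_t$, which is a function of the history of $\bar t$.
Applied to a longer history, it reads only that initial part. The multiplier of
the root is $1$. For a position $v\subseteq t$ of job $j$, put
$$y_j^t(v)=\sum_\eta\lambda_t(\eta)\,y_j(v,\eta).$$

Before the iteration for $\sigma$, the slots and multipliers of length at
least $\sigma$ are final. Every shorter node provisionally has the multiplier
of its ancestor of length $\sigma$. For $v\in\mathcal T$ with $|v|=\sigma$ and
a history $\eta$ of $v$, let
$$\theta(\eta)=\frac{k(\eta)}{2m},\qquad
q_v=\sum_\eta\lambda_v(\eta)\,\pi(v,\eta)\,\theta(\eta).$$
For a child $u$ of $v$, let $\xi_u=1$ if $u$ becomes a slot, and $\xi_u=0$
otherwise. Its multiplier will be
\begin{equation}\label{update}
\lambda_u(\eta)=\lambda_v(\eta)\left(\xi_u\,\frac{\theta(\eta)}{q_v}
+(1-\xi_u)\,\frac{1-\theta(\eta)}{1-q_v}\right).
\end{equation}
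If $q_v=0$, we instead set $\xi_u=0$ and $\lambda_u=\lambda_v$.

\begin{Property}\label{mult}
For any choice of the slots, the following hold.
\begin{enumerate}
\item[(a)] If $v\in\mathcal T$ equals $\bar t$ or lies in $t$, then
$\sum_\eta\lambda_t(\eta)\pi(v,\eta)=1$. In particular, $q_v\le1/2$.
\item[(b)] If $v\subseteq t$ and no node $g$ with $v\subseteq g\subsetneq t$ is
a slot, then $\lambda_v\ge\lambda_t/2$.
\item[(c)] Every time lies in at most $m$ slots.
\end{enumerate}
\end{Property}
Proof. (a) This follows by induction from (\ref{cons}), (\ref{update}) and the
definition of $q_v$. The bound on $q_v$ holds because $\theta\le1/2$.

(b) On the way from $t$ to $v$, each factor is at least $1-k/(2m)$, where $k$
is the corresponding entry of the history. These entries sum to at most $m$, so
the product is at least $1/2$.

(c) Let $g$ be a slot. By (a), some history has $\lambda_g(\eta)>0$. By
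(\ref{update}), this history has a positive entry at the parent of every slot
containing $g$, including $g$ itself. It has at most $m$ positive entries.\eop

We control the cost by a potential. Let $\tau_1<\dots<\tau_K=T$ be the right
ends of the nodes of $\mathcal T$. For such a time $\tau$, let $t$ be the
smallest node of $P_j$ with $e(t)\ge\tau$, and put
$$Y_j(\tau)=\sum_{v:\ e(v)\le\tau}y_j^t(v).$$
All positions in this sum lie in $t$. Hence $Y_j(\tau)\le1$ by (\ref{job}) and
Property \ref{mult}(a). Define
\begin{equation}\label{psi}
\Psi_j=f_j(T)-\sum_{i<K}\bigl(f_j(\tau_{i+1})-f_j(\tau_i)\bigr)Y_j(\tau_i).
\end{equation}
Each decided job will receive a {\em promised time} $D_j$, by which it is to
complete. The potential is
$$\Phi=\sum_{j\ \mathrm{decided}}f_j(D_j)+\sum_{j\ \mathrm{undecided}}\Psi_j.$$
Initially all multipliers equal $1$. Summation by parts then shows that $\Phi$
is the value of the linear program.

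\medskip\noindent{\bf Algorithm 2, Stage 2: the iteration for $\sigma$.}

\smallskip\noindent{\bf Step 1.} Every job $j$ with $\sigma_j=\sigma$ receives
the following {\em offers} for each of its positions $v$.
\begin{itemize}
\item One {\em direct} offer, with amount $2y_j^{t(j,v)}(v)$ and time $e(v)$.
It is {\em sheltered} if some slot $g$ satisfies
$v\subseteq g\subsetneq t(j,v)$. Its {\em host} is then the largest such slot.
Otherwise, it is {\em exposed}.
\item For every slot $g\in P_j$ containing $v$, one {\em deferred} offer, with
host $g$, amount $2y_j^{\bar g}(v)$ and time $e(g)$.
\end{itemize}

\noindent{\bf Step 2.} Each of these jobs accepts amounts from its offers, in
non-decreasing order of their times, until it has accepted a total of one.

\smallskip\noindent{\bf Step 3.} Choose the values $\xi_u$, and choose for each
of these jobs one offer from which it accepted a positive amount. The time of
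that offer becomes $D_j$. Make these choices so as to minimize the new value of
$\Phi$, subject to the following conditions.
\begin{enumerate}
\item[(i)] For each $v$, the number of chosen exposed offers at position $v$ is
at most the number of slots among the children of $v$.
\item[(ii)] For each slot $g$ and time $\tau$, consider the sheltered offers of
this iteration with host $g$ and $e(v)\le\tau$. The number chosen is at most
their total accepted amount, rounded up.
\item[(iii)] The same holds for the deferred offers with host $g$ and
$b(v)\ge\tau$.
\end{enumerate}

\begin{Property}\label{offers}
The offers to job $j$ have total amount at least one. If each accepted amount
is multiplied by the value of $f_j$ at the time of its offer, the sum is at
most $\Psi_j$.
\end{Property}
Proof. Let $t\in P_j$, and let $\tau\le e(t)$ be such that all smaller nodes of
$P_j$ end by time $\tau$. Consider a position $v$ with $e(v)\le\tau$. We find
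an offer at $v$ with amount at least $y_j^t(v)$ and time at most $\tau$.

If no node $g$ with $t(j,v)\subseteq g\subsetneq t$ is a slot, the direct offer
will do, by Property \ref{mult}(b). Otherwise, let $g$ be the largest such
slot. Then $\lambda_{\bar g}\ge\lambda_t/2$ and $e(g)\le\tau$, so the deferred
offer with host $g$ will do.

Taking the root for $t$ and $\tau=T$ proves the first claim. Taking $t$ as in
the definition of $Y_j(\tau_i)$ shows that at least $Y_j(\tau_i)$ is offered
with time at most $\tau_i$. Since $Y_j(\tau_i)\le1$, at least this much is also
accepted. The second claim follows from (\ref{psi}) by summation by parts, as
$f_j$ is non-decreasing.\eop

\begin{Property}\label{flow}
Step 3 can be performed in polynomial time, and it does not increase $\Phi$.
\end{Property}
Proof. Each $\Psi_j$ is affine in the multipliers, and (\ref{update}) is affine
in $\xi_u$. The new value of $\Phi$ is therefore affine in the values $\xi_u$
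and the indicators of the chosen offers.

The conditions describe a network flow with integer capacities. Each job sends
one unit along its offers. An exposed offer leads to a vertex for its position
$v$. This vertex may also draw flow from an auxiliary source, and for each
child $u$ it has an outgoing arc that carries $\xi_u$. The arc has capacity
one, or zero if $q_v=0$. For a fixed host, the sets in (ii) are nested, so
their bounds are capacities along a path. The same holds for (iii). A minimum
cost flow thus gives an integer choice that is at least as good as any
fractional one.

Consider the fractional choice given by the accepted amounts, with $\xi_u=q_v$
for all children $u$ of $v$. It satisfies (ii) and (iii). By Property
\ref{mult}(b), an exposed offer at $v$ has amount at most $4y_j^v(v)$. By
(\ref{cap}), these amounts sum to at most
$$4\sum_\eta\lambda_v(\eta)\,k(\eta)\,\pi(v,\eta)=8mq_v=Bq_v,$$
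so (i) holds as well.

For $\xi_u=q_v$, formula (\ref{update}) gives $\lambda_u=\lambda_v$. The terms
of the jobs that remain undecided are therefore unchanged. By Property
\ref{offers}, the terms of the newly decided jobs do not increase.\eop

\begin{Theorem}\label{costs}
For every fixed $m$ and explicitly given non-negative non-decreasing step
functions $f_j$, one can construct in polynomial time a non-preemptive schedule
on $m$ identical machines at speed $320m^2$ that respects the release times and
satisfies
$$\sum_jf_j(C_j)\le\opt.$$
\end{Theorem}
Proof. By Properties \ref{lp} and \ref{flow}, Stage 2 ends with
$\sum_jf_j(D_j)\le\opt$. It remains to complete every job by its promised time.

Put a slot on machine $i$ if it lies in exactly $i$ slots, counting itself. By
Property \ref{mult}(c), we have $i\le m$. The slots of one machine are
disjoint.

A job that chose a sheltered or deferred offer goes to its host. By (i), the
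jobs that chose exposed offers at $v$ can be given distinct slots among the
children of $v$. We call such a job the {\em owner} of its slot. At speed
$320m^2$, job $j$ takes time less than
$$\frac{2B\sigma_j}{320m^2}=\frac{\sigma_j}{20m}.$$
The owner of a slot $g$ has $\sigma_j=B|g|$, so it takes less than $0.4|g|$.

Fix a slot $g$. Every offer with host $g$ has amount at most
$4y_j^{\bar g}(v)$. For deferred offers this is immediate. For sheltered offers
it follows from Property \ref{mult}(b) and the choice of the host. Furthermore,
for every time $\tau\in g$,
\begin{equation}\label{load}
\sum_{v:\ \tau\in v\subseteq g}\ \sum_jy_j^{\bar g}(v)\le m.
\end{equation}
To see this, apply (\ref{cap}), and use (\ref{cons}) to express all terms by
the histories of the smallest node in the sum. The entries of each history sum
to at most $m$, and Property \ref{mult}(a) gives (\ref{load}).

Now consider the sheltered jobs of $g$ whose positions lie in an initial part
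of $g$ of length $\delta$. Integrating (\ref{load}) over this part shows that
the corresponding accepted amounts, weighted by $\sigma_j$, sum to at most
$4m\delta$. Condition (ii) adds at most one job for each length
$\sigma\le\delta$, and these lengths sum to at most $2\delta$. The jobs
considered therefore take time at most
$$\frac{(4m+2)\delta}{20m}\le0.3\delta.$$
By (iii), the same bound holds for the deferred jobs whose positions lie in a
final part of $g$ of length $\delta$.

Schedule the slot $g$ in three parts.
\begin{itemize}
\item The sheltered jobs run from time $b(g)$, in non-decreasing order of
$e(v)$. Each completes by $e(v)=D_j$. Each is also released by time $b(g)$.
Indeed, either $g=v$, or $g$ is longer than $\sigma_j$ and is not in $P_j$. In
the latter case, $r_j\notin g$ and $r_j\le b(v)$.
\item The owner, if there is one, runs next. The whole slot lies in its
position.
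\item The deferred jobs run in non-decreasing order of $b(v)$, without gaps and
ending at $e(g)=D_j$. Each starts no earlier than $b(v)\ge r_j$.
\end{itemize}
The three parts take at most $0.3|g|+0.4|g|+0.3|g|$, so they fit into $g$.

Finally, the linear program has polynomial size for fixed $m$, and there are
$D$ iterations. Each multiplier is a product of at most $D$ factors of the form
$k/(2m)$ or $1-k/(2m)$, divided by the constant that makes Property
\ref{mult}(a) hold. All numbers thus have polynomial length.\eop

For integer data, the theorem also applies to total weighted flow time
$\sum_jw_j(C_j-r_j)$ and total weighted tardiness
$\sum_jw_j\max\{0,C_j-d_j\}$. Round every positive flow time or tardiness up to
the next number in $1,1+\varepsilon,(1+\varepsilon)^2,\dots$ This gives step
functions on $[0,T]$ and increases the unit-speed optimum by a factor of at
most $1+\varepsilon$. For fixed $m$, we obtain $(1+\varepsilon)$-approximations
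at speed $320m^2$, in time polynomial in the input length and $1/\varepsilon$.

\subsection{The algorithm for a given budget}

We return to $P|r_j,compressible(U)|L_{\max}$. We replace every job by pieces
of geometrically increasing lengths, and we express compression costs as
penalties for late pieces.

\medskip\noindent{\bf Algorithm 3, for a trial value $L$.}

\smallskip\noindent{\bf Step 0.} For each job $j$ and
$k=0,\dots,\lfloor\log_2a_j\rfloor$, put $p_{jk}=\min\{a_j,2^{k+1}-1\}$. Create
a piece $(j,k)$ of length $2^{k-1}$ with release time $r_j$. It costs nothing
if it completes by $d_j+L$. Otherwise it costs $U+1$ for $k=0$, and
$c_j(p_{jk}-p_{j,k-1})$ for $k\ge1$.

\smallskip\noindent{\bf Step 1.} Schedule the pieces by Theorem \ref{costs}. If
the cost exceeds $U$, report that $L<L^{\opt}(U)$.

\smallskip\noindent{\bf Step 2.} For each job $j$, take the largest $k$ for
which piece $(j,k)$ is on time. Compress $j$ to the length $p_{jk}$, and run it
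at speed $1280m^2$ in the place of this piece.

\begin{Theorem}\label{budgeted}
For every fixed $m$, one can find in polynomial time compressions
$x_j\in\{0,\dots,a_j-1\}$ with $\sum_jc_jx_j\le U$, together with a
non-preemptive schedule $S$ of the compressed jobs on $m$ identical machines at
speed $1280m^2$, such that
$$L(S)\le L^{\opt}(U).$$
\end{Theorem}
Proof. Suppose that $L\ge L^{\opt}(U)$, and take an optimal schedule. If job
$j$ has length $p_j$ in it, with $2^k\le p_j<2^{k+1}$, then the pieces
$(j,0),\dots,(j,k)$ fit into its execution interval. Append the other pieces
after the whole schedule. Since $p_{jk}\ge p_j$, they cost at most
$$c_j(a_j-p_{jk})\le c_j(a_j-p_j).$$
The pieces can thus be scheduled at unit speed with cost at most $U$. By
Theorem \ref{costs}, a report in Step 1 is always correct.

Suppose now that Step 1 finds cost at most $U$. Then every piece $(j,0)$ is on
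time, so Step 2 is well defined. The compression cost $c_j(a_j-p_{jk})$ equals
the total penalty of the pieces $(j,k')$ with $k'>k$, all of which are late.
Hence (\ref{budget}) holds. Since $p_{jk}<4\cdot2^{k-1}$, job $j$ fits into the
place of its piece when the speed is multiplied by four. It completes by
$d_j+L$.

Binary search over the integers from $\max_j(r_j-d_j)$ to $L_0+\sum_ja_j$
finishes the proof.\eop

\section{Conclusion}

Compression by an absolute constant lets a polynomial-time algorithm reach the
uncompressed optimal lateness on any number of identical machines. For a fixed
number of machines, a constant speed also suffices to match the optimum under
step-function completion costs or under a compression budget.

Our constants are large, and we have not optimized them. The smallest speed for
which Theorem \ref{main} holds is bounded away from one unless $P=NP$ (Property
\ref{lower}), while speed $2+\varepsilon$ suffices in quasi-polynomial time
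\cite{ILMT}. In Theorems \ref{costs} and \ref{budgeted}, both the speed and the
exponent of the running time depend on $m$. We do not know whether these
dependencies can be removed.

\end{document}
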